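\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{Least rank damping for a prescribed damping ratio in quadratic eigenvalue problems associated with mass-spring systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a mass-spring system with $n\ge3$ degrees of freedom and positive definite mass and stiffness matrices, we study the least rank $m(\zeta)$ of a positive semidefinite damping matrix that gives every eigenvalue a damping ratio of at least $\zeta$. We compare it with the value $E(\zeta)$ of a linear program in the undamped frequencies and prove that $2E(\zeta)\le m(\zeta)\le C E(\zeta)\log n\log\log n$. For each fixed $\zeta$, some systems require a factor of order $\log n$. If $\zeta\le1/\log n$ and the required ratio is lowered by a fixed fraction, a constant factor suffices. When the quotients of consecutive frequencies are nonincreasing, we give an explicit formula for $m(\zeta)$ up to absolute constants. It yields the order $1+n\zeta\log(2/\zeta)$ for $n$ modes of a uniform string, and $1+n\sqrt\zeta$ for a uniform chain of $n$ masses.
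\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{qep}
P(\lam):=\lam^2M+\lam D+K
\end{equation}
have Hermitian $n\times n$ coefficients $M>0$, $D\ge0$ and $K>0$. The eigenvalues of $P$ govern the motion of the mass-spring system $M\ddot x+D\dot x+Kx=0$; see \cite{Ves11}. For $D=0$ they are $\pm i\omega_j$, where $0<\omega_1\le\dots\le\omega_n$ are the \emph{undamped frequencies}. The \emph{damping ratio} of an eigenvalue is $\zeta(\lam):=-\re\lam/|\lam|$. It is $0$ on the imaginary axis and $1$ on the negative real axis. Each scalar damper contributes a term of rank one to $D$, so $\rank D$ counts the dampers.

Alam, Mehrmann and Truhar \cite{AMT} show that an undamped eigenvalue can be removed from the imaginary axis only if $\rank D$ is at least its multiplicity. They also show that rank one is enough when all frequencies are simple. At the other extreme, the overdamped problems studied in \cite{AMT} require rank $n$. We ask what lies in between: \emph{given $M$ and $K$, how many dampers are needed to give every eigenvalue a prescribed damping ratio?}

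Optimal decay without a rank constraint is treated in \cite{FL,AGZ}. For a few dampers, viscosities and positions are optimized numerically or for particular models; see, e.g., \cite{JMTU,TV}. Veseli\'c \cite{Ves88} solved the inverse problem for one damper, in which the frequencies are determined by the target spectrum and cannot be prescribed. We are not aware of two-sided estimates for the least rank when the frequencies are given. A special case of the construction in \cite{Ves88} shows that the spacing of the frequencies does not decide the matter.

\begin{example}\label{ex:tan}
Let $M=I_n$, $K=\diag(\omega_j^2)$ and $D=ww^T$, where
\[
\omega_j=\tan\frac{(2j-1)\pi}{4n},\qquad w_j^2=\frac{1+\omega_j^2}{n}.
\]
Then $\det P(\lam)=(\lam+1)^{2n}$. Thus one damper removes all oscillation, although half of the frequencies lie in $(0,1]$ with gaps of order $1/n$. For the frequencies $\omega_j=j/n$, we will see that the same task needs a number of dampers proportional to $n$.
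\end{example}

In Section~\ref{sec:lower} we bound the least rank from below by twice the value of a linear program. Our main result, in Section~\ref{sec:upper}, is a converse that loses a factor $O(\log n\log\log n)$. It loses only a constant factor if the ratio is at most $1/\log n$ and may be lowered by a fixed fraction. Section~\ref{sec:sharp} shows that a logarithm is unavoidable in general. Section~\ref{sec:explicit} gives an explicit formula, up to absolute constants, for systems in which $\omega_{j+1}/\omega_j$ is nonincreasing. Throughout, $D$ may be any semidefinite matrix of the given rank; no sparsity pattern is imposed.

After a congruence we assume that $M=I_n$ and $K=\diag(\omega_j^2)$. Our lower bounds hold for complex $D$, and all matrices that we construct are real. So the results apply to both real and complex systems. Eigenvalues are counted with algebraic multiplicity. The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on a parameter. We write $a\asymp b$ for $cb\le a\le Cb$, and we set $y_+:=\max(y,0)$ and $\langle y\rangle:=\lfloor y+\frac12\rfloor$.

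Let $u_j:=\log\omega_j$ and
\[
N_-(u):=\#\{j:u_j<u\},\qquad N_+(u):=\#\{j:u_j>u\}.
\]
For $0<\zeta\le1$ the function
\[
h_\zeta(u):=\frac12+\frac1\pi\arctan\frac{\sinh u}{\zeta}
\]
increases from $0$ to $1$ and satisfies $h_\zeta(u)+h_\zeta(-u)=1$. The \emph{phase functions} of a finite positive measure $\nu$ on $\R$, for the ratio $\zeta$, are
\[
\varphi_-(u):=\int h_\zeta(u-v)\,d\nu(v),\qquad
\varphi_+(u):=\int h_\zeta(v-u)\,d\nu(v).
\]

\begin{definition}
For $0<\zeta\le1$, let $m(\zeta)$ be the least rank of a matrix $D\ge0$ such that $\zeta(\lam)\ge\zeta$ for all eigenvalues $\lam$ of \eqref{qep}. Let
\[
E(\zeta):=\inf_\nu\ \sup_{u\in\R}|N_-(u)-\varphi_-(u)|,
\]
where $\nu$ runs over the positive measures of mass $n$.
\end{definition}

The choice $D=2\diag(\omega_j)$ gives $m(\zeta)\le n$, and clearly $\frac12\le E(\zeta)\le n$. For a measure of mass $n$ we have $\varphi_-+\varphi_+=n$. By continuity, $|N_--\varphi_-|$ and $|N_+-\varphi_+|$ then have the same supremum.

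\section{A lower bound for the rank of the damping matrix}\label{sec:lower}

In this section we compare the argument of $\det P$ on the imaginary axis with $N_-$. Let $q$ be a real monic polynomial with zeros $\lam_j$ in the open left half plane. Denote by $\Psi_q(\omega)$ the continuous argument of $q(i\omega)$ with $\Psi_q(0)=0$. At $\lam=ie^u$, the factor $\lam^2+2\zeta e^v\lam+e^{2v}$ equals $2e^{u+v}(-\sinh(u-v)+i\zeta)$ and has argument $\pi h_\zeta(u-v)$. Applying this to the quadratic factors of $q^2$ gives
\begin{equation}\label{phase}
\frac1\pi\Psi_q(e^u)=\frac12\sum_j h_{\zeta(\lam_j)}(u-\log|\lam_j|).
\end{equation}

Our first lemma is the classical sweeping of a point mass to the boundary of a strip.

\begin{lemma}\label{lem:sweep}
Let $\zeta=\sin\gamma$ and $\zeta'=\sin\gamma'$ with $0<\gamma'<\gamma\le\pi/2$, and let $\kappa:=\pi/(\pi-2\gamma')$. Then $h_\zeta=h_{\zeta'}*\sigma$, where $\sigma$ is the symmetric probability measure with distribution function
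\[
g(u):=h_{\zeta''}(\kappa u),\qquad \zeta'':=\sin(\kappa(\gamma-\gamma')).
\]
In particular, $E(\zeta')\le E(\zeta)$.
\end{lemma}

\begin{proof}
The function $H(u,y):=h_{\sin y}(u)=\frac1\pi\arg(-\coth\frac{u+iy}2)$ is bounded and harmonic in the strip $0<y<\pi$. On both edges it equals $1$ for $u>0$ and $0$ for $u<0$. The corresponding function for the strip $\gamma'<y<\pi-\gamma'$ is $H(\kappa u,\kappa(y-\gamma'))$. Hence $\sigma$ is the projection to the $u$-axis of the harmonic measure of the narrower strip at $(0,\gamma)$. Since $H=h_{\zeta'}$ on both edges of this strip, the Poisson formula gives $h_\zeta=h_{\zeta'}*\sigma$. For the last assertion, replace $\nu$ by $\sigma*\nu$.
\end{proof}

Write $D=WW^*$ with $W$ of size $n\times m$, where $m=\rank D$. Set $p:=\det P$ and $p_0(\lam):=\prod_j(\lam^2+\omega_j^2)$. The polynomial $p$ is real and monic, and
\begin{equation}\label{pertdet}
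\frac{p(\lam)}{p_0(\lam)}=\det(I_m+Z(\lam)),\qquad
Z(\lam):=\lam W^*(\lam^2I_n+K)^{-1}W.
\end{equation}
The next lemma is a form of the standard bound on the argument of a perturbation determinant; compare \cite{GK}.

\begin{lemma}\label{lem:phase}
If $\rank D=m$ and all eigenvalues of $P$ lie in the open left half plane, then $|\frac1\pi\Psi_p(e^u)-N_-(u)|\le m/2$ for all $u$.
\end{lemma}

\begin{proof}
Consider the closed first quadrant with the points $i\omega_j$ removed. On this set $\re(\lam/(\lam^2+\omega_j^2))\ge0$, so the eigenvalues of $I_m+Z(\lam)$ have real part at least $1$. The sum of their principal arguments is a continuous argument of $p/p_0$. It vanishes at $0$ and has modulus at most $m\pi/2$. The continuous argument of $p_0$ that vanishes at $0$ equals $\pi N_-(u)$ at $ie^u$. This proves the claim for $u\ne u_j$, and left continuity gives the rest.
\end{proof}

\begin{theorem}\label{thm:lower}
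For all $M>0$, $K>0$ and $0<\zeta\le1$, we have $m(\zeta)\ge2E(\zeta)$.
\end{theorem}

\begin{proof}
Suppose that all $2n$ eigenvalues have damping ratio at least $\zeta$. By \eqref{phase} and Lemma~\ref{lem:sweep}, $\frac1\pi\Psi_p(e^u)$ is the phase function $\varphi_-$, for the ratio $\zeta$, of a measure of mass $n$. Now apply Lemma~\ref{lem:phase}.
\end{proof}

\begin{remark}\label{rem:lp}
Since $\varphi_-$ is increasing,
\[
E(\zeta)=\tfrac12+\inf_\nu\max_j|\varphi_-(u_j)-(j-\tfrac12)|.
\]
So $2E(\zeta)$ is at least the largest multiplicity of a frequency, and we recover the rank condition of \cite{AMT} for an undamped system.

The formula is a linear program in $\nu$. Consider the $n^2$ points at which the decreasing function $v\mapsto\sum_jh_\zeta(u_j-v)$ takes the values $(l-\frac12)/n$, $l=1,\dots,n^2$. Any mass can be moved to one of these points while changing each $h_\zeta(u_j-v)$ by at most $1/(2n)$. Hence a finite linear program on these nodes gives $E(\zeta)$ within $\frac12$.
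\end{remark}

\section{Construction of low rank damping matrices}\label{sec:upper}

An optimal measure $\nu$ need not describe the spectrum of any system with the given frequencies. We therefore use two kinds of dampers. Strong dampers act as constraints and replace the frequencies by an interlacing set. This set is chosen so that it splits into blocks, each of which is served exactly by one further damper.

The blocks come from the following result of Veseli\'c \cite{Ves88}. We include its short proof.

\begin{lemma}\label{lem:one}
Let $q$ be real and monic of degree $2d$, with all zeros in the open left half plane. Define $\omega_1'<\dots<\omega_d'$ by $\Psi_q(\omega_j')=(j-\frac12)\pi$. Then there is $w\in\R^d$ such that
\[
\det\bigl(\lam^2I_d+\lam ww^T+\diag(\omega_j'^2)\bigr)=q(\lam).
\]
\end{lemma}

\begin{proof}
The $\omega_j'$ exist because $\Psi_q$ increases strictly from $0$ to $d\pi$. Write $q(\lam)=q_e(\lam^2)+\lam q_o(\lam^2)$. The number $q(i\omega_j')$ is a positive multiple of $(-1)^{j-1}i$. Hence $q_e(x)=\prod_j(x+\omega_j'^2)$, and $q_o(-\omega_j'^2)$ has sign $(-1)^{j-1}$. So $q_o/q_e$ has positive residues $w_j^2$ at the points $-\omega_j'^2$. The determinant equals $q_e(\lam^2)\bigl(1+\lam\sum_jw_j^2/(\lam^2+\omega_j'^2)\bigr)=q(\lam)$.
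\end{proof}

The next lemma combines the strong damping limit, studied in \cite{Tas}, with the theorem of Fan and Pall \cite{FP}. That theorem says that a real symmetric matrix of order $d=n-k$, with eigenvalues $\beta_1\le\dots\le\beta_d$, is a leading principal submatrix of a real symmetric matrix with eigenvalues $\alpha_1\le\dots\le\alpha_n$ if and only if $\alpha_j\le\beta_j\le\alpha_{j+k}$ for all $j\le d$.

\begin{lemma}\label{lem:lock}
Let $\widehat P(\lam)=\lam^2I_d+\lam\widehat D+\widehat K$ be real with $\widehat D\ge0$ and $\widehat K>0$, and let $k=n-d\ge0$. Suppose that its undamped frequencies satisfy $\omega_j\le\omega_j'\le\omega_{j+k}$ for $j=1,\dots,d$. Suppose also that its eigenvalues are simple, and that each is real or has damping ratio greater than $\zeta$. Then $m(\zeta)\le\rank\widehat D+k$.
\end{lemma}

\begin{proof}
After an orthogonal change of basis, $\widehat K$ is the leading block of $K$. Let $P_t$ be the polynomial \eqref{qep} with $D=\diag(\widehat D,tI_k)$. As $t\to\infty$,
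\[
t^{-k}\det P_t(\lam)\longrightarrow\lam^k\det\widehat P(\lam)
\]
coefficientwise. Thus $2d$ eigenvalues of $P_t$ converge to those of $\widehat P$. Those with real limits are eventually real, because the limits are simple and $\det P_t$ is real. So these $2d$ eigenvalues have damping ratio at least $\zeta$ for large $t$.

Fix an annulus $0<s_0<|\lam|<s_1$ that contains the eigenvalues of $\widehat P$. For large $t$, the trailing $k\times k$ blocks of $P_t(-s_0)$ and $P_t(-s_1)$ are negative definite. On the other hand, $P_t(-s)>0$ for $s=0$ and for sufficiently large $s$. The change of inertia forces at least $k$ eigenvalues of $P_t$ into each of $(-s_0,0)$ and $(-\infty,-s_1)$. This accounts for all $2n$ eigenvalues.
\end{proof}

A block from Lemma~\ref{lem:one} has $\langle\Psi_q(\omega)/\pi\rangle$ frequencies in $(0,\omega]$. Interlacing requires that these rounding errors add up with the right sign. We arrange this by choosing the relative sizes of the blocks with the help of Hermite's identity and Sylvester's sequence.

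\begin{lemma}\label{lem:weights}
For $0<\eps\le\frac12$, let $A:=\lceil\log_2(2/\eps)\rceil$, $B:=1+\lceil\log_2A\rceil$ and $J:=AB$. There are positive numbers $\ell_1,\dots,\ell_J$ with sum at least $1-\eps$ such that
\[
\sum_{i=1}^J\langle\ell_iy\rangle\le(y-1)_+\qquad\text{for all }y\ge0.
\]
\end{lemma}

\begin{proof}
Let $b_0=1$, $a_r=b_{r-1}+1$ and $b_r=a_rb_{r-1}$. Then $\sum_{r\le B}1/a_r=1-1/b_B$ and $b_B\ge2^{2^{B-1}}\ge2^A$. Take as weights the numbers $1/(2^la_r)$ with $1\le l\le A$ and $1\le r\le B$. Their sum is $(1-2^{-A})(1-1/b_B)\ge1-\eps$.

From $\langle x/2\rangle=\lfloor x\rfloor-\lfloor x/2\rfloor$ we get $\sum_{l\le A}\langle x/2^l\rangle\le\lfloor x\rfloor$ for $x\ge0$. Hence
\[
\sum_i\langle\ell_iy\rangle\le\sum_{r\le B}\lfloor y/a_r\rfloor=\sum_{r\le B}\bigl\lfloor\lfloor y\rfloor/a_r\bigr\rfloor .
\]
The right side is $0$ if $y<1$. Otherwise it is an integer smaller than $\lfloor y\rfloor$.
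\end{proof}

We now combine the three lemmas.

\begin{proposition}\label{prop:main}
Let $\eps$ and $J$ be as in Lemma~\ref{lem:weights}, and let $L\ge1$ be an integer. Suppose that the phase functions of a finite positive measure $\nu$, for the ratio $\zeta$, satisfy
\begin{equation}\label{hyp}
\varphi_\pm(u)\le\max\{(1-\eps)(N_\pm(u)+L),\ N_\pm(u)-LJ/2\}
\end{equation}
for both signs and all $u$. Then $m(\zeta)\le n-\nu(\R)+3LJ$.
\end{proposition}

\begin{proof}
Put $\ell:=\sum_i\ell_i$. Split $\nu$ into $LJ$ parts by taking $L$ copies of each measure $\ell_i\nu/(\ell L)$.

Let $\mu$ be one of the parts and let $a$ be its mass. Set $d_\mu:=(\lfloor a\rfloor-1)_+\ge a-2$ and
\begin{equation}\label{quant}
v_j:=\min\{v:\mu(-\infty,v]\ge j\}\quad(j\le d_\mu),\qquad
q_\mu(\lam):=\prod_{j\le d_\mu}(\lam^2+2\zeta e^{v_j}\lam+e^{2v_j}).
\end{equation}
We have $\mu(-\infty,v_j]\ge j$ and $\mu[v_j,\infty)\ge a-j\ge d_\mu-j+1$. So $\sum_j\delta_{v_j}$ gives no closed half line more mass than $\mu$ does. As $h_\zeta$ is positive and increasing, it follows that
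\[
\sum_jh_\zeta(u-v_j)\le\int h_\zeta(u-v)\,d\mu(v),\qquad
\sum_jh_\zeta(v_j-u)\le\int h_\zeta(v-u)\,d\mu(v).
\]
By \eqref{phase}, the left sides equal $\frac1\pi\Psi_{q_\mu}(e^u)$ and $d_\mu-\frac1\pi\Psi_{q_\mu}(e^u)$. Realize $q_\mu$ by Lemma~\ref{lem:one}. The numbers of frequencies of this block in $(0,e^u]$ and in $[e^u,\infty)$ are obtained by applying $\langle\cdot\rangle$ to these two left sides.

Let $\widehat P$ be the direct sum of all the blocks. Its order is $d\ge\nu(\R)-2LJ$, and its damping matrix has rank at most $LJ$. Let $N'_-(u)$ and $N'_+(u)$ count its frequencies in $(0,e^u]$ and $[e^u,\infty)$. Lemma~\ref{lem:weights}, the bound $\langle y\rangle\le y+\frac12$ and \eqref{hyp} give
\[
N'_\pm\le L\sum_i\Bigl\langle\frac{\ell_i\varphi_\pm}{\ell L}\Bigr\rangle
\le\min\Bigl\{\Bigl(\frac{\varphi_\pm}{1-\eps}-L\Bigr)_+,\ \varphi_\pm+\frac{LJ}2\Bigr\}\le N_\pm .
\]
In particular $d\le n$. Evaluating at $u=\log\omega_j'$ gives the strict inequalities $\omega_j<\omega_j'<\omega_{j+n-d}$.

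The frequencies in Lemma~\ref{lem:one} depend continuously on $q$. We may therefore perturb the polynomials $q_\mu$, separately for each copy, without destroying these inequalities. We do this so that all zeros become distinct, and so that they are real if $\zeta=1$ and have damping ratio greater than $\zeta$ if $\zeta<1$. Lemma~\ref{lem:lock} now gives $m(\zeta)\le LJ+n-d\le n-\nu(\R)+3LJ$. If $d=0$, this bound already follows from $m(\zeta)\le n$.
\end{proof}

Our main result is the following converse of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
Let $M>0$, $K>0$ and $0<\zeta\le1$.
\begin{itemize}
\item[(a)] With $\Lambda:=2+\log(n/E(\zeta))$, we have
\[
2E(\zeta)\le m(\zeta)\le C\,E(\zeta)\,\Lambda\log\Lambda .
\]
\item[(b)] For $0<\eta<1$, we have
\[
m((1-\eta)\zeta)\le C_\eta\bigl(E(\zeta)+ne^{-1/\zeta}\bigr).
\]
In particular, if $\zeta\log n\le1$, then $m((1-\eta)\zeta)\le3C_\eta E(\zeta)$.
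\end{itemize}
\end{theorem}

\begin{proof}
Write $E=E(\zeta)$.

(a) Let $L:=\lfloor E\rfloor+1$, so that $E<L\le2E$. Choose a measure $\nu_0$ of mass $n$ whose phase functions differ from $N_\pm$ by at most $L$. With $\eps:=E/(2n)$, the measure $\nu:=(1-\eps)\nu_0$ satisfies \eqref{hyp}. Hence $m(\zeta)\le E/2+6EJ$, and $J\le C\Lambda\log\Lambda$.

(b) Let $\zeta':=(1-\eta)\zeta$, and take $\kappa,\zeta'',g,\sigma$ from Lemma~\ref{lem:sweep}. Set $2\eps:=\eta^2e^{-1/\eta}<\frac12$. We first show that
\begin{equation}\label{gh}
g(u)\ge2\eps\bigl(h_\zeta(u)-e^{-1/\zeta}\bigr)\qquad\text{for all }u.
\end{equation}
For $u\ge0$ this holds because $g(u)\ge\frac12$. For $u=-x<0$ we use $h_\zeta(-x)=\frac1\pi\arctan(\zeta/\sinh x)$. If $x>1/\zeta$, this is at most $e^{-x}$, so the right side of \eqref{gh} is negative.

It remains to treat $0<x\le1/\zeta$. From $\gamma'\le\pi\zeta'/2$ we get $\kappa\le1/(1-\zeta')$, and so $\kappa\le1/\eta$ and $\kappa-1\le\zeta/\eta$. Hence
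\[
\sinh\kappa x\le\kappa e^{(\kappa-1)x}\sinh x\le\eta^{-1}e^{1/\eta}\sinh x .
\]
Also $\zeta''\ge\sin(\gamma-\gamma')\ge\zeta-\zeta'=\eta\zeta$. The concavity of $\arctan$ now gives $g(-x)\ge2\eps h_\zeta(-x)$, which proves \eqref{gh}.

Choose $\nu_1$ of mass $n$ whose phase functions $\varphi_\pm^0$, for the ratio $\zeta$, differ from $N_\pm$ by at most $2E$. Then $\nu_0:=\sigma*\nu_1$ has the same phase functions for the ratio $\zeta'$. Let
\begin{align*}
\psi_-(u)&:=\nu_0(-\infty,u]=\int g(u-v)\,d\nu_1(v),\\
\psi_+(u)&:=\nu_0[u,\infty)=\int g(v-u)\,d\nu_1(v).
\end{align*}
With $L:=\lceil8E+ne^{-1/\zeta}\rceil$, we obtain from \eqref{gh} that
\[
\varphi^0_\pm\le N_\pm+L/4,\qquad \psi_\pm\ge2\eps N_\pm-L/2 .
\]

Let $T:=LJ+L/2$. If $n\le2T$, then $m(\zeta')\le2T$. Otherwise, form $\nu$ by deleting from $\nu_0$ its lowest $T$ and its highest $T$ units of mass. Since $h_{\zeta'}\ge\frac12$ on $[0,\infty)$, the phase functions of $\nu$ for the ratio $\zeta'$ satisfy
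\[
\varphi_\pm\le\varphi^0_\pm-\tfrac12\min(\psi_\pm,T)
\le\max\{(1-\eps)N_\pm+L/2,\ N_\pm-LJ/2\}.
\]
This implies \eqref{hyp}. In either case $m(\zeta')\le2T+3LJ=(5J+1)L$. Here $J$ depends only on $\eta$, and $L\le10E+ne^{-1/\zeta}$. For the last assertion, note that $\zeta\log n\le1$ gives $ne^{-1/\zeta}\le1\le2E$.
\end{proof}

\begin{remark}\label{rem:creep}
The strong dampers of Lemma~\ref{lem:lock} produce real eigenvalues that tend to $0$ and $-\infty$ as $t\to\infty$. These have damping ratio $1$, but those near $0$ decay slowly. Theorem~\ref{thm:upper} therefore controls oscillation and gives no bound on the spectral abscissa. The construction in Section~\ref{sec:explicit} does not have this drawback.
\end{remark}

\subsection{A computational method}

The proof of Theorem~\ref{thm:upper}(a) can be summarized as follows. We make no claim about the numerical stability of this procedure.

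\begin{algorithm}
Damping of rank at most $CE(\zeta)\Lambda\log\Lambda$ with damping ratio at least $\zeta$.
\begin{itemize}
\item[1.] Solve the finite linear program of Remark~\ref{rem:lp}. Call the solution $\nu_0$ and its error $E_0:=\sup|N_--\varphi_-|$. Set $L:=\lceil E_0\rceil$ and $\eps:=E_0/(2n)$.
\item[2.] Split $(1-\eps)\nu_0$ into $LJ$ parts with the weights of Lemma~\ref{lem:weights}.
\item[3.] Form the polynomials \eqref{quant}, perturb them as in Proposition~\ref{prop:main}, and realize them by Lemma~\ref{lem:one}. Let $\widehat D$ and $\widehat K$ be the coefficients of the direct sum, and let $d$ be its order.
\item[4.] Find an orthogonal $Q$ such that $\widehat K$ is the leading block of $Q^TKQ$.
\item[5.] Set $D:=Q\diag(\widehat D,tI_{n-d})Q^T$, and increase $t$ until all damping ratios are at least $\zeta$.
\end{itemize}
\end{algorithm}

\section{Necessity of a logarithmic factor}\label{sec:sharp}

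Theorem~\ref{thm:lower} uses \eqref{pertdet} on the imaginary axis. A second restriction arises on the real axis, where $Z$ is Hermitian.

\begin{lemma}\label{lem:real}
Let $\rank D=m$, and let $-a_1\ge-a_2\ge\cdots$ be the real eigenvalues of $P$. Put $a_i=\infty$ if there are fewer than $i$ of them. Then
\[
\frac{p(s)}{p_0(s)}\le2^m\prod_{i=1}^m\Bigl(1+\frac s{a_i}\Bigr)\qquad\text{for all }s>0.
\]
\end{lemma}

\begin{proof}
Let $z_1(s)\ge\dots\ge z_m(s)\ge0$ be the eigenvalues of $Z(s)$. They vanish at $s=0$, and $p(-s)=p_0(s)\det(I_m-Z(s))$. If $z_i(s)>1$, then each of $z_1,\dots,z_i$ takes the value $1$ in $(0,s)$. The order of a zero of $\det(I_m-Z)$ is at least the nullity of $I_m-Z$, so $a_i<s$. Thus $z_i(s)\le1$ for $s\le a_i$.

The matrix $Z(s)/s$ decreases with $s$ in the semidefinite order. Hence $z_i(s)\le s/a_i$ for $s\ge a_i$. In both cases $1+z_i(s)\le2(1+s/a_i)$, and \eqref{pertdet} gives the claim.
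\end{proof}

The following frequencies differ from those of Example~\ref{ex:tan} by less than one local spacing.

\begin{theorem}\label{thm:sharp}
Let $\omega_j=\tan\frac{j\pi}{2n+2}$ for $j=1,\dots,n$. Then, for every $0<\zeta\le1$,
\[
E(\zeta)\le1\qquad\text{and}\qquad m(\zeta)\ge\frac\zeta4\log_2n-C_\zeta .
\]
\end{theorem}

\begin{proof}
We have $h_1(u)=\frac2\pi\arctan e^u$ and $N_-=\lceil(n+1)h_1\rceil-1$. So $|N_--nh_1|\le1$, and $E(\zeta)\le E(1)\le1$. Comparing zeros also gives
\begin{equation}\label{p0}
\frac{p_0(s)}{p_0(0)}=\frac{(1+s)^{2n+2}-(1-s)^{2n+2}}{(4n+4)s}\le\frac{e^{(2n+2)s}}{4ns}\qquad(s>0).
\end{equation}
Let $D$ have rank $m$ and give all eigenvalues $\lam_j$ damping ratio at least $\zeta$. Then the numbers $\mu_j:=-1/\lam_j$ lie in the sector $\Sigma:=\{z:\re z\ge\zeta|z|\}$.

\emph{Step 1: a test function.} Put $b:=\zeta/2$ and $F(z):=z(1+z^b)^{-1/b}$ for $\re z\ge0$, with principal branches. Then $|F|\le1$, and $F(x)\ge x(1-x^b/b)$ for $x>0$. Since $F'(z)=(1+z^b)^{-1-1/b}$, we have $|F'(z)|\le\min(1,|z|^{-1-b})$. So the variation of $F$ on each imaginary half axis is at most $V:=1+1/b$.

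We claim that $\re F(z)\le\re z$ on $\Sigma$. By symmetry, let $z=re^{i\theta}$ with $\theta\ge0$. Write
\[
\log(1+z^b)=\int_0^1\frac{z^b\,dt}{1+tz^b}=\alpha+i\beta .
\]
The integrand has argument in $[0,b\theta]$, so $0\le\beta\le\alpha\tan b\theta$. Moreover, $\tan b\theta\le2b=\zeta$ and $\tan\theta\le1/\zeta$. Thus $\beta\tan\theta\le\alpha$, and
\[
\re F(z)=re^{-\alpha/b}\cos(\theta-\beta/b)
\le re^{-\alpha/b}\cos\theta\,\bigl(1+(\beta/b)\tan\theta\bigr)\le r\cos\theta .
\]
This proves the claim. With $R:=2/\zeta$, it follows that
\begin{equation}\label{Flog}
\re F(yz)\le(y+R)\log|1+z|\qquad(z\in\Sigma,\ y>0).
\end{equation}
Indeed, $\log|1+z|\ge\re z/(1+\re z)$. If $|z|\le R/y$, the right side of \eqref{Flog} is therefore at least $y\re z$. If $|z|>R/y$, then $\re z\ge2/y$ and the right side is at least $2$.

\emph{Step 2: the imaginary axis.} Fix $x>0$. The function $w\mapsto\re F(x/w)$ is bounded and harmonic in the right half plane. Its boundary values $f(t)$ at $w=it$ are even in $t$. The Poisson formula gives
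\[
\sum_j\re F(x\mu_j)=\frac2\pi\int_0^\infty f\,d\Psi_p,\qquad
2nF(x)=\frac2\pi\int_0^\infty f\,d(2n\arctan t).
\]
By Lemma~\ref{lem:phase} and $|N_--nh_1|\le1$, we have $|\Psi_p(t)-2n\arctan t|\le\pi(m/2+1)$. This difference vanishes at $0$ and $\infty$. Integration by parts yields
\begin{equation}\label{trace}
\sum_j\re F(x\mu_j)\ge2nx(1-x^b/b)-V(m+2).
\end{equation}

\emph{Step 3: the real axis.} Choose $y:=n^{b/(1+2b)}$, $s:=y/n$ and $x:=ys$. Then $nx=y^2$ and $x^b=1/y$. Let $\sum'$ omit the at most $m$ eigenvalues $-a_1,\dots,-a_m$ of Lemma~\ref{lem:real}. From \eqref{Flog}, \eqref{trace} and $|F|\le1$ we get
\[
{\sum_j}'\log|1+s\mu_j|\ge\frac{2y^2-2y/b-V(m+2)-m}{y+R}\ge2y-C_\zeta-\frac{C_\zeta(m+1)}y .
\]
On the other hand, $p(0)=p_0(0)$, so Lemma~\ref{lem:real} and \eqref{p0} give
\[
{\sum_j}'\log|1+s\mu_j|\le m\log2+2y+2-\log(4y).
\]
Hence $\log y\le m\log2+C_\zeta+C_\zeta(m+1)/y$. If $m\le\log_2y$, the last term is bounded in terms of $\zeta$. So in every case $m\ge\log_2y-C_\zeta$. Finally, $b/(1+2b)\ge\zeta/4$.
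\end{proof}

\begin{remark}
For fixed $\zeta$, the factor in Theorem~\ref{thm:upper}(a) is thus optimal up to $\log\log n$. The term $ne^{-1/\zeta}$ in part (b) cannot be omitted.

If $n+1=2^k$, group the frequencies of Theorem~\ref{thm:sharp} by the largest power of $2$ dividing $j$. Each of the $k$ groups is an instance of Example~\ref{ex:tan}. So $m(1)\le\log_2(n+1)$, and for these systems the order $\log n$ is exact.
\end{remark}

\section{Explicit bounds in terms of the undamped frequencies}\label{sec:explicit}

For many standard models the linear program can be replaced by a finite sum. Let
\[
\chi(x):=\frac{\zeta}{\zeta+e^x-1}\qquad(x\ge0).
\]
Since $\sinh x\le e^x-1\le2\sinh x$ and $\arctan t\asymp t/(1+t)$, we have $h_\zeta(-x)\asymp\chi(x)$. Moreover,
\begin{equation}\label{doubling}
h_\zeta(t-x)\le C\chi(x)\qquad\text{for }0\le t\le\min(2,x/2),
\end{equation}
because $e^x-1=e^t(e^{x-t}-1)+e^t-1\le(e^2+1)(e^{x-t}-1)$ in this range. For $j=0,\dots,n-1$ set
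\[
x_j:=\min_i(u_{i+j}-u_i),\qquad y_j:=u_n-u_{n-j}.
\]

\begin{theorem}\label{thm:explicit}
Let $M>0$, $K>0$ and $0<\zeta\le1$.
\begin{itemize}
\item[(a)] There is $D\ge0$ of rank at most $C\sum_j\chi(x_j)$ such that
\[
\det P(\lam)=\prod_{j=1}^n(\lam^2+2\zeta\rho_j\lam+\rho_j^2),\qquad e^{-\zeta}\le\rho_j/\omega_j\le e^{\zeta}.
\]
\item[(b)] We have $E(\zeta)\ge c\sum_{y_j\le1}\chi(y_j)$.
\item[(c)] If $\omega_{j+1}/\omega_j$ is nonincreasing in $j$, then
\[
m(\zeta)\asymp E(\zeta)\asymp\sum_{j=1}^n\frac{\zeta\omega_j}{\zeta\omega_j+\omega_n-\omega_j}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) There is an absolute constant $C_0$ with $h_\zeta(\zeta-x)\le C_0\chi(x)$ for all $x\ge0$. For $x\ge2\zeta$ this is \eqref{doubling}, and for $x\le2\zeta$ we have $\chi(x)\ge\frac18$. Let $m:=\lceil4C_0\sum_j\chi(x_j)\rceil$. Since $\chi(x_0)=1$, it suffices to use $m$ dampers.

Split the frequencies into classes according to their index modulo $m$. Let $t_1\le\dots\le t_d$ be the logarithms of the frequencies in one class. On the cube $|v_j-t_j|\le\zeta$, $j=1,\dots,d$, consider
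\begin{align*}
f_j(v)&:=\sum_ih_\zeta(t_j-v_i)-(j-\tfrac12)\\
&=\bigl(h_\zeta(t_j-v_j)-\tfrac12\bigr)+\sum_{i>j}h_\zeta(t_j-v_i)-\sum_{i<j}h_\zeta(v_i-t_j).
\end{align*}
We have $|t_i-t_j|\ge x_{m|i-j|}$, and $\chi(x_l)$ is nonincreasing in $l$. So each of the last two sums lies between $0$ and $\frac{C_0}m\sum_l\chi(x_l)\le\frac14$. The first term is at least $\frac14$ when $v_j=t_j-\zeta$, and at most $-\frac14$ when $v_j=t_j+\zeta$.

By the Poincar\'e--Miranda theorem, the $f_j$ have a common zero $v$ in the cube. By \eqref{phase}, the polynomial $q=\prod_j(\lam^2+2\zeta e^{v_j}\lam+e^{2v_j})$ then satisfies $\Psi_q(e^{t_j})=(j-\frac12)\pi$. Lemma~\ref{lem:one} realizes $q$ with one damper and the given frequencies. Take the direct sum over the classes.

(b) By scaling, assume $u_n=0$. Choose $\nu$ of mass $n$ with $|N_+-\varphi_+|\le2E(\zeta)$. Let $w(x):=\zeta/(\zeta+x)^2$, which has integral $1$ over $(0,\infty)$. We claim that
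\begin{equation}\label{weight}
\int_0^2h_\zeta(v+x)w(x)\,dx\le Ch_\zeta(v)\qquad\text{for all }v.
\end{equation}
This is clear for $v\ge0$, so let $v=-a<0$. The range $x\le a/2$ is covered by \eqref{doubling}. The range $x>a/2$ occurs only if $a<4$, and it contributes at most $\zeta/(\zeta+a/2)\le C\chi(a)$. This proves \eqref{weight}.

Integrating \eqref{weight} against $\nu$ and using $N_+(0)=0$ gives
\[
\int_0^2N_+(-x)w(x)\,dx\le2E(\zeta)+C\varphi_+(0)\le CE(\zeta).
\]
Each $j$ with $y_j\le1$ contributes $\int_{y_j}^2w\ge\frac13\,\zeta/(\zeta+y_j)\ge\frac13\chi(y_j)$ to the left side.

(c) Now $x_j=y_j$, and the sum in the statement is $\sum_j\chi(y_j)$. Let $r:=\#\{j:y_j\le1\}$. Since $x_j=y_j$, every interval of length $1$ contains at most $r$ of the $u_i$. Hence
\[
\sum_{y_j>1}\chi(y_j)\le r\zeta\sum_{l\ge1}\frac1{e^l-1}\le r\zeta\le e\sum_{y_j\le1}\chi(y_j).
\]
The assertion follows from (a), (b) and Theorem~\ref{thm:lower}.
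\end{proof}

In case (c), the optimal order of the rank is thus attained by a damping matrix for which all eigenvalues also satisfy $\re\lam\le-\zeta e^{-\zeta}\omega_1$.

\subsection{Examples}

The estimates in the first two examples hold uniformly in $n\ge1$ and $0<\zeta\le1$.

\begin{example}
The first $n$ modes of a uniform string have frequencies proportional to $j$. Theorem~\ref{thm:explicit}(c) gives
\[
m(\zeta)\asymp1+\sum_{i=1}^n\frac{n\zeta}{n\zeta+i}\asymp1+n\zeta\log\frac2\zeta .
\]
Only $O(1+n\zeta)$ frequencies lie in any band of relative width $\zeta$, so a local count misses the logarithm. It is caused by the abrupt upper end of the spectrum. A related obstruction for meromorphic inner functions, due to Baranov, is described in \cite{Rup}.
\end{example}

\begin{example}
A uniform chain of $n$ masses with fixed ends has frequencies proportional to $\sin\frac{j\pi}{2n+2}$. This sequence is log-concave, and $1-\omega_{n-i}/\omega_n\asymp i^2/n^2$. Hence
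\[
m(\zeta)\asymp1+\sum_{i=1}^n\frac{\zeta}{\zeta+i^2/n^2}\asymp1+n\sqrt\zeta .
\]
\end{example}

\begin{example}
The system of Example~\ref{ex:tan} has $m(1)=1$. Discard the modes with $\omega_j>1$. At least $cn$ of the remaining frequencies lie within a factor $e$ of the largest one. By Theorems~\ref{thm:lower} and \ref{thm:explicit}(b), the truncated system has $m(1)\ge cn$. So modal truncation can raise the number of dampers needed from one to a fixed fraction of $n$.
\end{example}

\section{Conclusion}

For positive definite mass and stiffness matrices, a linear program in the undamped frequencies determines the least rank of damping for a prescribed damping ratio up to a factor $O(\log n\log\log n)$. A logarithm is necessary in general. It disappears for ratios at most $1/\log n$ if a fixed relative loss in the ratio is accepted. It also disappears when the quotients of consecutive frequencies are nonincreasing, and then the least rank has an explicit order. We have not decided whether the factor $\log\log n$ can be removed, nor whether the general construction can be modified to keep the real eigenvalues away from zero.

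\end{document}
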